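\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathrm E}
\newcommand{\Sm}{\mathbb S}

\begin{document}
\title{Subpolynomial bounds on sample size for policy evaluation in partially observable Markov environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
How many episodes of length $T$ are needed to evaluate every policy in an
unknown, partially observable environment? Standard bounds are exponential in
$T$, or polynomial under further restrictions. We prove that, for fixed numbers
of states, actions and observations and time-independent dynamics, the answer
grows more slowly than every power of $T$. For each $\alpha>0$ there is a
constant $C$ such that $C(T^\alpha+\epsilon^{-C})\log(2/\delta)$ adaptively
chosen episodes determine the values of all history-dependent policies to
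within $\epsilon$ times the range of the return, with confidence $1-\delta$.
No observability, mixing or coverage condition is assumed, and no simulator is
used.
\end{abstract}

\section{Introduction}

An agent that pays for its experience would like each episode to inform it
about many policies. Kearns, Mansour and Ng~\cite{KMN} showed that a whole
policy class can be evaluated from a number of samples exponential in the
horizon $T$. Peshkin and Mukherjee~\cite{PM} analyzed likelihood ratio
estimates and asked how much a good sampling policy can save. For smooth
parametric classes they replaced the exponential by a power of $T$ whose
exponent grows with the dimension of the class.

For partially observable Markov decision processes ({\sc pomdp}s), exponential
growth is unavoidable if the dynamics may change with time or the number of
states may grow with $T$~\cite{KAL,JKKL}. Polynomial bounds hold when the
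observations reveal enough about the state~\cite{JKKL,LCSJ,GMR}. Without such a
condition, Dann et al.~\cite{DMMSS} evaluate a finite class of stationary
reactive policies from $T^{O(S)}$ episodes, where $S$ is the number of states.
A covering argument handles all policies, with an exponent proportional to the
number of model parameters. Other work restricts only the policy
class~\cite{JLRSS,LLS}, or studies data from a given logging
policy~\cite{ZJ,Jajoo}, and meets superpolynomial lower bounds.

Much more is known when the state is observed. Jiang and Agarwal~\cite{JA}
asked whether the number of episodes must grow polynomially with $T$ once the
total return is normalized. For finite, fully observable processes the answer
is no~\cite{WDYK,LWY,ZJD}. Those proofs use the observed states. If the state
is hidden, a policy may have to run long statistical tests, and its value can
depend on the parameters at precision $T^{-1/2}$.

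In this work we show that the answer is no for {\em every} finite {\sc pomdp}
with time-independent dynamics. At fixed accuracy, $T^{o(1)}$ episodes suffice
to evaluate all policies, and therefore to find a near-optimal one
(Theorem~\ref{main}). We know of no earlier bound for this problem that is even
sublinear in $T$. The result concerns sample size only, and its constants are
very large.

The proof uses the coin theorem for branching programs~\cite{BV,CHRT}, the
Markov chain tree theorem~\cite{FW,OC}, barycentric spanners~\cite{AK} and
bounds on sign patterns~\cite{Warren,PR}. Multiplicative perturbation of
transition probabilities was used to remove horizon dependence in~\cite{LWY}.
Our induction is modeled on state elimination~\cite{MY} and on Simon's
factorization forests~\cite{Simon}. The main new step builds a sampling policy
by splicing together pieces of policies designed for two different models.

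Section~\ref{design} describes the idea and Section~\ref{notation} fixes
notation. Section~\ref{sampling} collects the sampling tools.
Section~\ref{algorithm} gives the algorithm and proves the bound.

\section{Policy Evaluation as Experiment Design}
\label{design}

The sampling policy matters even with three states. Let one action reach an
absorbing goal with probability $1/T$ and otherwise do nothing, and let the
other action lead to a dead end. The goal is easy to reach, but uniformly
random actions find it only once in about $T$ episodes.

We choose sampling policies in order to eliminate models. There are only
polynomially many essentially different models, so it is enough to dispose
repeatedly of a $T^{-o(1)}$ fraction of them at a cost of $T^{o(1)}$ episodes.
The danger is a large family in which each model needs its own policy to be
recognized. Cutting the parameter space into $T^{o(1)}$ cells does not remove
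this danger, since small differences accumulate over an episode. They may
accumulate in a rarely entered hidden state, and a policy suited to one model
may abandon that state before the difference becomes visible.

We cut histories into nested windows in such a way that likelihood ratios stay
near one, except along hidden paths where they keep changing for a long time.
If such paths are rare, a whole cell can be treated as one model. Otherwise we
take the pieces of a policy during which the change occurs and replay them,
forgetting most of the past after each piece. We insert them into a second
policy, which reaches the hidden states concerned. The observations then point
to a small set containing the true model, many times in a row. A process with
$S$ states can point persistently to only a few such sets, so it cannot imitate
most models in the cell.

\section{Background and Notation}
\label{notation}

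\paragraph{POMDP}
There are $S$ hidden states and finite sets $\cal A$ of actions and $\cal O$ of
observations. Rewards take finitely many values and are part of the
observation. A {\em model} $\theta$ specifies the probability
$M^\theta_{ao}(s,s')$ that action $a$ in state $s$ produces observation $o$ and
next state $s'$. It is a point of $\mathbb R^d$, where
$d=S^2|{\cal A}||{\cal O}|$. Episodes start in state~$1$. An unknown initial
distribution and an initial observation are covered by adding one state and one
step. The environment is an unknown model $\theta^*$.

\paragraph{History and policy}
For a history $h=(a_1,o_1,\dots,a_t,o_t)$, put
$M^\theta_h=M^\theta_{a_1o_1}\cdots M^\theta_{a_to_t}$. A policy $\pi$ chooses
actions using the whole history and private randomness. The probability of $h$
factors as $\pi(h)\,e_1M_h^\theta\one$, where $\pi(h)$ does not depend on the
model~\cite{PM}.

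\paragraph{Distance}
Let $\Delta_\pi(\theta,\theta')$ be the total variation distance between the
laws of the history under $\pi$. It is linear in the weights $\pi(h)$. Hence it
averages under mixtures of policies, and it is unchanged if the private
randomness is revealed. Let $\Delta_T$ be its maximum over policies of length
$T$.

\paragraph{Return and value}
A return is any function of the length-$T$ history with values in
$[0,V_{max}]$, and $V_\theta(\pi)$ is its expectation. For all policies and
returns,
\begin{equation}\label{value}
|V_\theta(\pi)-V_{\theta'}(\pi)|\le V_{max}\,\Delta_T(\theta,\theta').
\end{equation}

\paragraph{Constants}
The proofs use a fixed $\kappa\in(0,1/100)$ and assume that $T$ is large.
Positive constants $C,c$ may depend on $S,|{\cal A}|,|{\cal O}|,\kappa$ and may
change from line to line. Constants written $C_0$ do {\em not} depend on
$\kappa$. The notation $\tO$ hides factors $C(\log T)^C$. A quantity is {\em
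negligible} if it is $O(T^{-k})$ for every $k$. We write $|\cdot|$ for the
Euclidean norm, $\|\cdot\|$ for the largest absolute row sum, and $\sigma_r$
for the $r$th singular value, which is zero if absent. For a function $f$ on a
set $X$ of models, $\|f\|_X=\max_X|f|$ and $\osc_Xf=\max_Xf-\min_Xf$.

\section{Sampling}
\label{sampling}

\paragraph{Direct sampling}
A short list of models can be handled by the minimum distance
method~\cite{Yatracos}.

\begin{lemma}\label{select}
Suppose that one of $m$ given models is within $\eta$ of $\theta^*$ in
$\Delta_T$. Then $O(m^2\eta^{-2}\log 2m)$ episodes suffice to select one within
$5\eta$, with probability $0.9$.
\end{lemma}
\begin{proof}
For each pair take a policy and an event attaining their distance, and estimate
the true probability of the event within $\eta$. Select a model that agrees
with all estimates within $2\eta$. The good model qualifies, and any two
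qualifying models are within $4\eta$. \qed
\end{proof}

\paragraph{Shorter episodes}
Our sampling policies are slightly longer than the policies they learn about.
To compensate we use a robust form of Paz's equivalence argument~\cite{Paz}.

\begin{lemma}\label{extend}
For $T'\ge T\ge 2S+1$, we have
$\Delta_{T'}(\theta,\theta')\le C\,(T'/T)\,\Delta_T(\theta,\theta')^c$.
\end{lemma}
\begin{proof}
Put $n=2S$, $m=\lfloor T/(n+1)\rfloor$,
$M_h=\mathrm{diag}(M_h^\theta,M_h^{\theta'})$ and $x_0=(e_1,-e_1)$. For a
seminorm $N$ on $\mathbb R^n$ define
$\Gamma N(x)=\max_\pi\sum_h\pi(h)N(xM_h)$, summing over histories of length
$m$. The map $\Gamma$ is monotone and sublinear, and
$\Gamma|\cdot|_1\le|\cdot|_1$. The seminorms $N_0(x)=|x\one|$ and
$N_j=\Gamma^jN_0$ increase with $j$, and $N_j(x_0)=2\Delta_{jm}$.

Take any $\eta>\Delta_T$. We may assume that $\eta$ is below a small constant.
By John's theorem, $N_j(x)$ is within a constant factor of $|xE_j|$ for some
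square matrix $E_j$. Among the intervals $(\gamma^2,\gamma)$ with
$\gamma=\eta^{2^{-i}}$ and $1\le i\le n(n+2)+1$, choose one containing no
singular value of $E_0,\dots,E_{n+1}$. Let $U_j$ be spanned by the left
singular vectors of $E_j$ with value at most $\gamma^2$. Then
$N_j(x)\le C\gamma^2|x|$ on $U_j$, and
$\mathrm{dist}(x,U_j)\le CN_j(x)/\gamma$ everywhere.

Some $j\le n$ has $\dim U_{j+1}\ge\dim U_j$. Unit vectors of $U_{j+1}$ lie
within $C\gamma$ of $U_j$, so by dimension the converse holds too. Let $N$ be
the $\ell_1$ distance to $U_{j+1}$. Then
$N\le CN_j/\gamma+C\gamma|\cdot|_1$, so $\Gamma N\le C\gamma|\cdot|_1$ on
$U_{j+1}$. Splitting a vector into a nearest point of $U_{j+1}$ and a remainder
shows that both $\Gamma N$ and $N_0$ are at most $N+C\gamma|\cdot|_1$. Also
$N(x_0)\le C\eta/\gamma\le C\gamma$. Iterating,
$N_i(x_0)\le C(i+1)\gamma\le C(i+1)\eta^c$. \qed
\end{proof}

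\paragraph{Perturbed chains}
We use the following form of the coin theorem of Brody and Verbin~\cite{BV}. It
is the first-level case of the Fourier growth bound in~\cite{CHRT}.

\begin{theorem}[Chattopadhyay, Hatami, Reingold and Tal]\label{coin}
If $f:\{0,1\}^n\to\{0,1\}$, $n\ge2$, is computed by an ordered read-once
branching program of width $k$, then
$\sum_i|\hat f(\{i\})|\le O(\log n)^k$.
\end{theorem}

\begin{lemma}\label{stable}
Let $P_j,P_j'$, $1\le j\le n\le T$, be stochastic matrices with at most $S$
rows and columns. Suppose $|P_j'-P_j|\le\eta P_j$ entrywise, with
$\eta\le T^{-c}$. Then, entrywise and up to a negligible term,
$|P_1'\cdots P_n'-P_1\cdots P_n|\le\tO(\eta)\,P_1\cdots P_n$.
\end{lemma}
\begin{proof}
Fix a start and an end state of a chain. Let $v_j$ be the conditional
probability of the end state after $j$ steps, and put $p=v_0$ and
$I=\E\sum_j|v_j-v_{j-1}|$.

First, $I\le C(\log 2n)^C$ for chains of any length $n$. Rounding the
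transition probabilities to $O(\log 2n)$ bits changes $I$ by at most one. A
transition can then be simulated in width $S^2+S$ by comparing a stream of fair
bits with the cumulative probabilities. This refines the martingale and cannot
decrease $I$. As in~\cite{BV}, relabel the two edges at each node so that the
bit $1$ leads to the larger acceptance probability. The expected variation now
equals $\sum_i|\hat f(\{i\})|$, and Theorem~\ref{coin} applies.

Next, $I\le\tO(p)$ up to a negligible term. This is clear if $p>1/2$. It is
also clear if $p<e^{-\log^2T}$, because $I\le2np$. Otherwise run
$m=\lceil1/p\rceil$ copies in succession, with an extra absorbing state to
record a success. The new chain has expected variation
$m(1-p)^{m-1}I\ge I/(4p)$, and the first bound applies to it.

Along the path $P_j+z(P_j'-P_j)$, $0\le z\le1$, we have $|dp/dz|\le2\eta I$,
because the rows of $P_j'-P_j$ sum to zero. Gronwall's inequality finishes the
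proof. \qed
\end{proof}

\paragraph{Resampled episodes}
Call $p,p'\ge0$ {\em $k$-comparable} if each is at most $k$ times the other
plus $T^{-15}$. In a time-homogeneous chain on $n$ transient nodes and a sink,
every hitting probability and every expected number of visits from a given
start is a ratio of two polynomials in the transition probabilities. Both have
nonnegative coefficients and degree at most $n$~\cite[Ch.~6, \S3]{FW}. This
gives an entrywise perturbation bound as in~\cite{OC}.

\begin{lemma}\label{tree}
Let two such chains have $k$-comparable initial and transition probabilities,
including transitions to the sink, with $1\le k\le T$. Let both enter the sink
from every node with probability at least $1/T$. If a hitting probability or an
expected number of visits equals $p$ in one chain, it is at least
$(2k)^{-2n-1}p-O(T^{-7})$ in the other.
\end{lemma}
\begin{proof}
Mix every row, and the initial law, with the uniform law at weight $T^{-10}$.
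The quantities in question change by $O(T^{-7})$, and corresponding entries are
now within a factor $2k$. Apply the formula above. \qed
\end{proof}

Consider now any random sequence of bounded length on $n$ nodes, leading from a
source to a sink. Let $\mu(x,y)$ be its expected number of transitions from $x$
to $y$, and let $\mu(x)=\sum_y\mu(x,y)$. Its {\em flow chain} has transition
probabilities $\mu(x,y)/\mu(x)$, as in~\cite{DS}. Unvisited nodes lead to the
sink. The next lemma is a Dirichlet form argument; compare~\cite{GL}.

\begin{lemma}\label{flow}
If the sequence visits a node $x^*$ with probability $p$, then its flow chain
hits $x^*$ with probability at least $p/(2n)$.
\end{lemma}
\begin{proof}
Let $f(x)$ be the probability of hitting $x^*$ from $x$, and $f_0$ its value at
the source. Telescoping gives $\sum\mu(x,y)(f(y)^i-f(x)^i)=-f_0^i$ for $i=1,2$.
Since $f$ is harmonic away from $x^*$ and $f(x^*)=1$, also
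$\sum\mu(x,y)f(x)(f(y)-f(x))=-f_0$. Hence
$\sum\mu(x,y)(f(y)-f(x))^2=2f_0-f_0^2$. A sequence through $x^*$ contains a
simple path from $x^*$ to the sink, so its squared increments of $f$ sum to at
least $1/n$. \qed
\end{proof}

\section{Algorithm and Bounds}
\label{algorithm}

Table~\ref{alg} shows the procedure. Here ${\cal G}_T$ denotes the grid of
models whose entries are multiples of $T^{-6}$.

\begin{table}[ht]
\caption{Evaluation of all policies}\label{alg}
\hrule\smallskip
{\bf Sampling stage.} Put $T_1=\lfloor T/\log^2T\rfloor$ and
$\Theta={\cal G}_{T_1}$. While $\Theta\ne\emptyset$, apply
Theorem~\ref{dichotomy} to $\Theta$ at horizon $T_1$.
\begin{itemize}
\item In case (i), remove the subset from $\Theta$ and keep one of its members
as a candidate.
\item In case (ii), run the policy for $\lceil4\gamma^{-2}\log^2T\rceil$
episodes. Remove every model whose likelihood on these episodes is below
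$e^{-\log^2T}$ times the maximum over the whole grid.
\end{itemize}
Select $\hat\theta$ among the candidates by Lemma~\ref{select}.

\smallskip
{\bf Estimation stage.} Given a policy $\pi$ and a return, output
$V_{\hat\theta}(\pi)$.
\smallskip\hrule
\end{table}

\subsection{Sample Complexity}

\begin{theorem}\label{main}
For all $S,|{\cal A}|,|{\cal O}|$ and $\alpha>0$ there is a constant $C$ with
the following property. For all $T\ge1$ and $\epsilon,\delta\in(0,1)$, a
learner can use at most
$$
N=C\left(T^\alpha+\epsilon^{-C}\right)\log(2/\delta)
$$
episodes of length at most $T$ and output a model $\hat\theta$ such that, for
every environment $\theta^*$, with probability at least $1-\delta$ we have
$\Delta_T(\hat\theta,\theta^*)\le\epsilon$. On this event
$|V_{\hat\theta}(\pi)-V_{\theta^*}(\pi)|\le\epsilon V_{max}$ simultaneously for
all policies and all returns.
\end{theorem}

In particular, an optimal policy for $\hat\theta$ is within $2\epsilon V_{max}$
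of optimal. The theorem rests on the following alternative, which we prove in
Sections~\ref{ratio} and~\ref{splice}.

\begin{theorem}\label{dichotomy}
There is $C_0=C_0(S,|{\cal A}|,|{\cal O}|)$ with the following property. For
every $\kappa\in(0,1/100)$ there is $\nu\in(0,\kappa]$ such that, for large $T$
and $\gamma=T^{-C_0\kappa}$, every nonempty $\Theta\subseteq{\cal G}_T$
satisfies one of these statements.
\begin{enumerate}
\item[(i)] Some subset of size at least $\gamma|\Theta|$ has
$\Delta_T$-diameter at most $T^{-\nu}$.
\item[(ii)] There is a policy $\pi$ of length at most $T\log^2T$ such that, for
every model $\theta_0$, at least $\gamma|\Theta|$ members $\theta'$ of $\Theta$
have $\Delta_\pi(\theta',\theta_0)\ge\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}[of Theorem~\ref{main}]
First let $T$ be large and run Table~\ref{alg}, aborting if it would exceed $T$
episodes. Rounding $\theta^*$ to the grid changes the law of all the data by
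$\tO(T^{-4})$, so we may analyze the run as if $\theta^*$ were on the grid.

By Markov's inequality for likelihood ratios, a test removes $\theta^*$ with
negligible probability. A model at distance at least $\gamma$ from $\theta^*$
has Hellinger affinity at most $e^{-\gamma^2/2}$ per episode, so it survives a
test with negligible probability. Thus every round removes a fraction $\gamma$
of $\Theta$, and there are $\tO(1/\gamma)$ rounds. The true model leaves
$\Theta$ through case (i), so some candidate is within $O(T_1^{-\nu})$ of it.

The total number of episodes is $\tO(\gamma^{-3}+\gamma^{-2}T^{2\kappa})$. This
is at most $T^{\min(\alpha,1)}$ if $\kappa$ is small enough. With probability
$0.8$ we get $\Delta_{T_1}(\hat\theta,\theta^*)=O(T_1^{-\nu})$. By
Lemma~\ref{extend} there are constants $b>0$ and $T_0$ such that
$\Delta_T(\hat\theta,\theta^*)\le T^{-b}$ for $T\ge T_0$.

This gives accuracy $\epsilon/3$ unless $T\le\max(T_0,(3/\epsilon)^{1/b})$. In
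that case apply Lemma~\ref{select} to an $\epsilon/15$-net. Rounding the
entries gives such a net of size $(CT/\epsilon)^d$, so the cost is
$C\epsilon^{-C}$. Finally, repeat $O(\log(2/\delta))$ times and return an
output that is within $2\epsilon/3$ of more than half of the outputs. The claim
about values is~(\ref{value}). \qed
\end{proof}

\subsection{Bounding the Likelihood Ratio}
\label{ratio}

We first fix the constants
$$
n_S=S2^S,\quad w=\lceil 3+2/\kappa\rceil^S(70n_S+1)^{S^2},\quad L=Sw,\quad
\nu=\kappa/L,
$$
as well as $g=\lceil90/\nu\rceil^{1+\lceil2/\nu\rceil}$ and
$\sigma_*=S^{-S-1}/2$. The parameters that vary with $T$ are
$$
K=T^\kappa,\quad \tau=1/\lceil T^\nu\rceil,\quad \xi=\tau^{15},\quad
J=\tau^{-28},\quad \lambda=\tau^{-1/(5n_S)}.
$$
A constant $\beta>0$ will be chosen in Section~\ref{splice}. In what follows,
polynomials are in the $d$ model parameters and have degree at most $g$.

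\paragraph{Clusters of models}
Call a finite set $X$ {\em regular} if $\osc_{X'}f\ge\tau\osc_Xf$ for every
polynomial $f$ and every $X'\subseteq X$ with $|X'|\ge\beta|X|$.

Map each grid model $\theta$ to the vector of monomials of degree at most $g$
in $T^6\theta$. These are integer vectors of constant dimension. A {\em basis}
of $X$ is a set $z_1,\dots,z_k\in X$ whose vectors form a basis of maximal
volume for the span of the vectors of $X$. By Cramer's rule~\cite{AK}, every
polynomial $f$ satisfies
\begin{equation}\label{basis}
f(\theta)=\sum_{i=1}^k a_i(\theta)f(z_i),\qquad |a_i(\theta)|\le1
\qquad(\theta\in X),
\end{equation}
where the $a_i$ are polynomials independent of $f$.

\begin{lemma}\label{clusters}
There is a tree of regular subsets of $\Theta$, with all leaves at depth $L$,
such that:
\begin{enumerate}
\item[(a)] corresponding entries of any two models in the root are within a
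factor $1+\xi$;
\item[(b)] the children of a node $X$ are disjoint subsets covering at least
half of $X$, and each child $Y$ has $\osc_Yf\le\tau^{44}\osc_Xf$ for every
polynomial $f$;
\item[(c)] every leaf has at least $T^{-60d\kappa}|\Theta|$ members.
\end{enumerate}
\end{lemma}
\begin{proof}
Every nonempty $X\subseteq{\cal G}_T$ has a regular subset of size at least
$c|X|$. To see this, suppose that $X'$ and $f$ violate regularity. After
subtracting a constant from $f$, we have $\|f\|_{X'}<2\tau\|f\|_X$. If the two
sets have the same span, expand a maximizer of $|f|$ on $X$ in a basis of $X'$.
Some coefficient has absolute value at least $c/\tau$, so the maximal volume
for $X'$ is at most $C\tau$ times that for $X$. Passing to $X'$ therefore
lowers either the dimension or the volume, the latter by a power of $T$.
Volumes lie in $[1,T^C]$ by integrality. After a constant number of such steps,
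each keeping a fraction $\beta$, we reach a regular set.

The grid splits into $\tO(\xi^{-d})$ classes satisfying (a). Take as the root a
large regular subset of the part of $\Theta$ in the most populated class.

Given a node $X$, cut the range $[-1,1]$ of each $a_i$ in~(\ref{basis}) into
intervals of length $\tau^{44}/k$. Applying~(\ref{basis}) to $f-f(z_1)$ shows
that each resulting cell satisfies the inequality in (b). Any $m\ge d$
polynomials have at most $O(gm/d)^d$ sign patterns~\cite{Warren,PR}, so the
number of cells is $n\le C\tau^{-44d}$. Extract large regular subsets from each
cell until fewer than $|X|/(2n)$ of its members remain. These are the children,
and each has size at least $c\tau^{44d}|X|$. Since $\nu L=\kappa$, (c) follows.
\qed
\end{proof}

\paragraph{The killed filter}
Fix a leaf and a model $\theta$ in it, called its {\em center}. Let
$X_0\supseteq\dots\supseteq X_L$ be the path to the leaf. For the analysis we
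kill hidden paths in certain states, chosen from the history by a rule given
below. Let $D_t$ be the diagonal $0/1$ matrix of states spared at time $t$. A
path is {\em alive} at $t$ if it was spared at all earlier times. Put
$$
\bar M^{\theta'}_{u,t}=D_uM^{\theta'}_{a_{u+1}o_{u+1}}\cdots
D_{t-1}M^{\theta'}_{a_to_t},\qquad b_t=e_1\bar M^\theta_{0,t}.
$$
For $s$ in the support of $b_u$ and $s'$ in that of $b_t$, define
\begin{equation}\label{W}
W^{\theta'}_{u,t}(s',s)=\frac{b_u(s)\bar M^{\theta'}_{u,t}(s,s')}{b_t(s')},
\qquad B_{u,t}=W^\theta_{u,t},\qquad
\rho^{\theta'}_{u,t}=W^{\theta'}_{u,t}\one .
\end{equation}
We regard $W$ and $\rho$ as functions of $\theta'$ and drop the superscript.
Note that $W_{u,t}=W_{v,t}W_{u,v}$ for $u\le v\le t$. The matrices $B$ are
stochastic. Given the history and the present state, a living path under
$\theta$ runs backward in time as a Markov chain with these matrices.

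An interval $[u,t]$ is {\em $\eta$-tame on $X$} if
$\|\rho_{u,v}(s)-1\|_X\le\eta$ for all $v\in[u,t]$ and all $s$.

\begin{lemma}\label{tame}
Let $[u,t]$ be $\eta$-tame on $X\subseteq X_0$, with $\xi\le\eta\le2\tau$, and
let $I$ be a subinterval. On $X$ we have $|W_I-B_I|\le\tO(\eta)B_I$ entrywise,
up to a negligible term. The entries of $W_I$ and of $\log\rho_I$ are within
$O(T^{-20})$ of polynomials on $X$.
\end{lemma}
\begin{proof}
The matrices with entries $W_{v-1,v}(s',s)\rho_{u,v-1}(s)/\rho_{u,v}(s')$ are
stochastic and within a factor $1\pm4\eta$ of $B_{v-1,v}$. Apply
Lemma~\ref{stable}. The factors $\rho$ telescope, which gives the first claim.

Put $n=\lceil\tau^{-1/2}\rceil$ and $k=\lceil90/\nu\rceil$. We show that if $I$
has length at most $n^j$, then $W_I$ has an approximation of degree $k^j$ with
error $(4n)^jT^{-30}$. For $j=0$, $W_I$ is affine in $\theta'$. For larger $j$,
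split $I$ into $n$ parts and write $W_I=\prod_i(B_i+E_i)$, with
$\|E_i\|=\tO(\tau)$. Expand the product and drop the terms with more than $k$
factors $E_i$. This costs at most $\tau^{k/3}\le T^{-30}$. Replacing the $E_i$
by their approximations costs at most $2n$ times the previous error. This
completes the induction, and $j=\lceil2/\nu\rceil$ covers every interval. For
the logarithm use $k$ terms of its Taylor series. \qed
\end{proof}

\paragraph{Types}
Let $\bar b_t=b_t/(b_t\one)$. A state is {\em light} at time $t$ if
$\bar b_t(s)<T^{-2}$. The {\em type} $q_t$ records the set of light states and,
for the other states, the integers
$$
\lfloor\log_K\bar b_t(s)\rfloor\qquad\mbox{and}\qquad
\lfloor\log_\lambda(b_t(s)/b_t(s'))\rfloor ,
$$
the latter clipped to $[-35n_S,35n_S]$. There are at most $w$ types. The type
determines each ratio of non-light weights within a factor $K^2$. If the ratio
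is known to lie in $(\tau^7,\tau^{-7})$, the type determines it within a factor
$\lambda$.

\paragraph{Windows, atoms and moves}
An {\em $(r,k)$-window} started at time $u$ ends at the first $t\ge u$ at which
one of the following happens:
\begin{itemize}
\item $\sigma_r(B_{v,t})<\sigma_*$ for some $v\in[u,t]$;
\item more than $k$ types occur among $q_u,\dots,q_t$;
\item $t=T$, or an enclosing window ends or interrupts it.
\end{itemize}
Windows with $r=S+1$ or $k=0$ are empty. Every other window has {\em level}
$\ell=(S-r)w+k$ and {\em type} $q=q_u$, and is divided into consecutive {\em
atoms}. An atom consists of
\begin{enumerate}
\item $\lceil\log^2T\rceil$ repetitions of one step followed by an
$(r+1,w)$-window;
\item then, unless the current type is $q$, an $(r,k-1)$-window that is
interrupted at the first return to type $q$.
\end{enumerate}
The episode itself is a $(1,w)$-window of level $L$. It lasts until time $T$
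unless $b_t$ vanishes. Enclosed windows have lower level, so windows of equal
level do not overlap.

Put $X=X_{\ell-1}$ and $t_0=u$. The atoms are grouped into {\em moves}. Move
$m$ starts at $t_{m-1}$ and ends at the first end $t_m$ of an atom for which
$\max_s\|\rho_{t_{m-1},t_m}(s)-1\|_X\ge\tau$. The end of the window cuts off
its last atom and its last move. All earlier atoms and moves are called {\em
complete}. A complete atom ends in type $q$, because any other reason for its
$(r,k-1)$-window to end would end the enclosing window too.

For complete moves write
$$
\rho_m=\rho_{t_{m-1},t_m},\qquad \chi_m=B_{u,t_m},\qquad
\omega_m=\frac{\bar M^{\theta'}_{t_{m-1},t_m}(s^{m-1},s^m)}
{\bar M^{\theta}_{t_{m-1},t_m}(s^{m-1},s^m)},
$$
where $s^m$ is the hidden state at $t_m$. Row $s$ of $\chi_m$ is denoted by
$\chi_m(s)$, and $\chi_0$ is the identity. The likelihood ratio $\omega_m$
depends on hidden states, whereas $\rho_m$ and $\chi_m$ depend only on the
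history.

If a window completes $J$ moves, then at time $t_J$ it {\em condemns} each
state $e$ for which the backward chain satisfies
\begin{equation}\label{condemn}
\frac1J\sum_{m=1}^J\Pr\left(\|\rho_m(s^m)-1\|_X\ge c_1\tau\;\middle|\;
s^J=e\right)\ge c_1 .
\end{equation}
Here $c_1>0$ is a small constant, fixed in the next proof. The killing rule is
that $D_t$ removes the light states and the condemned states. The windows up to
time $t$ depend only on the history up to $t$ and on $D_0,\dots,D_{t-1}$, so the
definition is not circular.

\begin{lemma}\label{window}
Consider a window of level $\ell$, and let $X=X_{\ell-1}$.
\begin{enumerate}
\item[(a)] Every move, complete or not, is $2\tau$-tame on $X$.
\item[(b)] A complete move satisfies
$\|\rho_m(s)-\rho_m(s')\|_X\le C|\chi_m(s)-\chi_m(s')|+\tO(\xi)$.
\item[(c)] For a complete move and a living path, conditionally on the history
up to $t_m$ and on $s^m$,
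$$
\E\|\omega_m-\rho_m(s^m)\|_X\le
C\,\E|\chi_m(s^m)-\chi_{m-1}(s^{m-1})|+\tO(\xi).
$$
\item[(d)] The whole window is $\xi$-tame on $X_\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $\ell$. An atom consists of $\tO(1)$ single steps and
windows of lower level, all $\xi$-tame on $X$. By Lemma~\ref{tame},
$\|W_I-B_I\|=\tO(\xi)$ on $X$ for every subinterval $I$ of an atom. Together
with the rule for ending a move, this proves (a).

We need an elementary fact about matrices of bounded norm. If
$\sigma_{r+1}(P)$ is negligible and $\sigma_r(PP')\ge c$, then
\begin{equation}\label{factor}
P=PP'Z+\mbox{negligible},\qquad\|Z\|\le C,
\end{equation}
for some $Z$. Indeed, if $P_r$ is the best rank-$r$ approximation of $P$, then
$P_rP'$ and $P_r$ have the same column space, and $Z=(P_rP')^+P_r$ works.

In a complete atom $[v,t]$, each $(r+1,w)$-window ended because of a small
singular value. Stochastic matrices have spectral norm at most $\sqrt S$. So the
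matrix $B$ of each of the $\lceil\log^2T\rceil$ repetitions has
$\sigma_1\cdots\sigma_{r+1}\le S^{S/2+1}\sigma_*\le1/2$. This product of
singular values is submultiplicative, and hence $\sigma_{r+1}(B_{v,t})$ is
negligible. The window has not ended, so $\sigma_r(B_{u,t})\ge\sigma_*$.
By~(\ref{factor}),
\begin{equation}\label{atom}
B_{v,t}=B_{u,t}Z+\mbox{negligible},\qquad\|Z\|\le C.
\end{equation}

Apply this to the last atom $[v,t_m]$ of a complete move. We obtain
\begin{equation}\label{linear}
\rho_m-\one=B_{v,t_m}(\rho_{t_{m-1},v}-\one)+\tO(\xi)=\chi_my_m+\tO(\xi),
\end{equation}
with a vector $y_m$ that is bounded uniformly on $X$. This proves (b).

For (c), let $[t_{m-1},v]$ be the first atom, let $s=s^m$, and put
$a(x)=W_{v,t_m}(s,x)-\rho_m(s)B_{v,t_m}(s,x)$. Then $\sum_xa(x)=\tO(\xi)$, and
$|a(x)|\le CB_{v,t_m}(s,x)$ up to a negligible term by Lemma~\ref{tame}.
Using~(\ref{atom}) for the first atom,
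\begin{align*}
W_{t_{m-1},t_m}(s,\cdot)-\rho_m(s)B_{t_{m-1},t_m}(s,\cdot)
&=\sum_xa(x)B_{t_{m-1},v}(x,\cdot)+\tO(\xi)\\
&=\sum_xa(x)\bigl(B_{u,v}(x,\cdot)-\chi_m(s)\bigr)Z+\tO(\xi).
\end{align*}
The row $B_{u,v}(x,\cdot)$ is the conditional mean of $\chi_{m-1}(s^{m-1})$
given state $x$ at time $v$. By Jensen's inequality, every entry above is
bounded by the right side of (c), uniformly on $X$. Entry $s'$ on the left is
$B_{t_{m-1},t_m}(s,s')$ times the value of $\omega_m-\rho_m(s)$ when
$s^{m-1}=s'$. Take the maximum over $X$ and sum over $s'$ to get (c).

For (d), suppose that $J$ moves are completed. Let $E$ be the set of states the
window does not condemn, and let $|_E$ denote restriction to these rows. We
claim that $\sigma_r(\chi_J|_E)<\sigma_*/\sqrt S$. If not, apply the transpose
of~(\ref{factor}) to $\chi_J|_E=B_{t_m,t_J}|_E\,\chi_m$. This is allowed since
$[u,t_m]$ contains a complete atom. With~(\ref{linear}) it gives
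$$
\rho_m-\one=Z\,B_{t_m,t_J}|_E\,(\rho_m-\one)+\tO(\xi),\qquad\|Z\|\le C.
$$
The largest entry on the left has $\|\cdot\|_X$-norm between $\tau$ and
$2\tau$. So for each $m$ there is $e\in E$ with
$\E[\|\rho_m(s^m)-1\|_X\mid s^J=e]\ge c\tau$. For this $e$, the norm is at
least $c\tau/2$ with probability at least $c/4$. One state $e$ serves for at
least $J/S$ values of $m$. With $c_1=c/(4S)$ it satisfies~(\ref{condemn}), a
contradiction.

The claim implies $\sigma_r(B_{u,t_J+1})<\sigma_*$, so a window has at most
$J+1$ moves. Let $I$ be a subinterval of a move. By Lemma~\ref{tame} the entries
of $W_I$ are bounded and within $O(T^{-20})$ of polynomials on $X$. Since
$\theta\in X_\ell$, Lemma~\ref{clusters}(b) gives $\|W_I-B_I\|\le C\tau^{44}$
on $X_\ell$. Multiplying over the moves gives a deviation of at most
$CJ\tau^{44}\le\xi$. \qed
\end{proof}

Suppose that for some leaf, under its center, every policy keeps the path alive
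until $T$ with probability at least $1-\xi$. By Lemma~\ref{window}(d), each
model in the leaf gives each history $h$ probability at least
$(1-\xi)\pi(h)\,b_T\one$. This common lower bound has mass at least $1-2\xi$.
The leaf then has diameter at most $2\xi\le T^{-\nu}$, and case (i) of
Theorem~\ref{dichotomy} holds.

\subsection{Constructing the Sampling Policy}
\label{splice}

We may now assume that every leaf has a policy that kills the path with
probability more than $\xi$. We prove case (ii), beginning with a single leaf,
its center $\theta$ and such a policy $\pi$.

\paragraph{Predicting the likelihood ratio}
Add a {\em clock} that kills the path independently with probability $1/T$
before each step. This changes neither the normalized filter nor the backward
chain, and the clock spares a whole episode with probability at least $1/4$.
Light states account for killing probability at most $S/T$. So there are a
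level $\ell$ and a type $q$ whose windows condemn a living path with
probability $p\ge c\xi$. From now on we consider only these windows, and
$X=X_{\ell-1}$.

In such a window, let $F_m$ be the conditional probability that it will condemn
the living path, given the history and the path up to the end of move $m$. Then
$F_0,\dots,F_J$ is a martingale. The value $F_m$ is zero if the path has died or
the move is not completed. Otherwise it is a function of the history and of
$s^m$. Write $\Sm[\cdot]$ for the expectation of the sum over nonempty windows
and over $m=1,\dots,J$, so that $\Sm[F_{m-1}]=\Sm[F_m]=pJ$. Put
$$
\eta_m=\min\{1,|\log(F_m/F_{m-1})|\},\qquad
\eta'_m=|\chi_m(s^m)-\chi_{m-1}(s^{m-1})|.
$$
We claim that
\begin{align}
\Sm[(F_{m-1}+F_m)\eta_m]+\Sm[F_m\eta_m']+
\Sm[F_m\|\omega_m-\rho_m(s^m)\|_X]&=\tO(pJ\tau^{14}),\label{small}\\
\Sm\bigl[F_m\one\{\|\rho_m(s^m)-1\|_X\ge c_1\tau\}\bigr]&\ge c_1pJ.\label{large}
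\end{align}
For the first term use the inequality
$x\log(x/y)-x+y\ge c(x+y)\min\{1,|\log(x/y)|\}^2$ with $x=F_m$, $y=F_{m-1}$.
Since $F_J\in\{0,1\}$, the left sides telescope in expectation to the expected
sum of $F_0\log(1/F_0)$ over at most $T$ windows. That sum is $\tO(p)$.
Cauchy--Schwarz gives $\tO(p\sqrt J)=\tO(pJ\tau^{14})$.

In the other terms $F_m$ may be replaced by $F_J$. Given the history up to $t_J$
and $s^J$, the vectors $\chi_m(s^m)$ form a backward martingale in the simplex.
Thus $\Sm[F_m\eta_m'^2]\le p$, which bounds the second term.
Lemma~\ref{window}(c) bounds the third, and~(\ref{large}) follows
from~(\ref{condemn}).

A {\em mark} is a history at which one of the moves $1,\dots,J$ starts. An
episode has at most $T$ marks, all of type $q$. At a mark $t_m$, assign the
point $(\chi_m(s),\log F_m)\in\mathbb R^{S+1}$ to each state $s$ for which
$F_m\ge T^{-3}$. Such states are not light. Partition $\mathbb R^{S+1}$ by a
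randomly shifted grid of mesh $\tau^7$. The points lie in a set of
$n_0=\tO(\tau^{-7S-7})$ cells.

Given a cell $Q$, let $\tilde A_m$ be the set of states whose points are in
$Q$. Let $A_m$ consist of those among them whose weight under $b_{t_m}$ exceeds
$\tau^7$ times the largest weight in $\tilde A_m$. If move $m<J$ is complete
and $A_m\ne\emptyset$, define its {\em prediction} $\phi_m=\rho_m(\min A_m)$.
This is a function on $X$ that can be computed from the history. The move is
{\em active} if $\|\phi_m-1\|_X\ge c_1\tau/2$. It is {\em good} if it has a
prediction, the path is alive at its end, and
$$
s^{m-1}\in A_{m-1},\qquad s^m\in A_m,\qquad
\|\omega_m-\phi_m\|_X\le C_1\tau^7,
$$
where $C_1$ is a sufficiently large constant.

\paragraph{The flow chain}
A move started at a mark either ends at the next mark of the same window or
ends at a history that we call an {\em exit}. The stretch from an exit, or from
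time $0$, to the next mark or to the end of the episode is a {\em
continuation}. It may be empty. The {\em label} of a mark is its set $A_m$, and
the label of an exit is its type.

An episode defines a sequence of nodes. It starts at a source and lists the
pair (label, hidden state) at each mark and exit. It goes to the sink when the
path dies, when the path is in a light state at a mark or exit, or when the
episode ends. The number of nodes is constant, and at most $n_S$ of them belong
to marks. Call a node $(A,s)$ {\em inner} if $s\in A$.

Let $\mu(x)$ be the expected number of visits to $x$. For inner nodes, let
$\mu(x)G(x,y)$ be the expected number of good moves from $x$ to $y$, and let
$\mu(x)a(x)$ be the expected number of good active moves from $x$. Both $G$ and
$a$ vanish at unvisited nodes. Define
$$
U=\sum_{j\ge0}(1-\tau^6)^jG^ja .
$$
In the flow chain, $U(x)$ is the expected number of active moves in a run of
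good moves from $x$, when the run is also cut with probability $\tau^6$ after
each move.

\begin{lemma}\label{node}
The grid and the cell can be chosen so that some inner node $x^*$ has
$U(x^*)\ge c\tau^{-6}$ and is hit by the flow chain with probability at least
$\tau^{C_0}$.
\end{lemma}
\begin{proof}
For each cell $Q$ define $n_Q$, $n_Q^-$ and $n_Q^+$ as
$\Sm[F_{m-1}\one\{\cdot\}]$ for the following three events, respectively:
$s^{m-1}\in\tilde A_{m-1}$; this holds but move $m$ is not good; move $m$ is
good and active. Then $\sum_Qn_Q\le pJ$.

By Lemma~\ref{window}(b), a move that starts in $\tilde A_{m-1}$ is good unless
one of the following occurs.
\begin{itemize}
\item $m=J$, $\eta_m=1$, or $F_{m-1}\le eT^{-3}$. By~(\ref{small}) these moves
have total weight $\tO(pJ\tau^{14})$. For the remaining moves,
$F_m\ge T^{-3}$ and $F_m$ is within a factor $e$ of $F_{m-1}$.
\item The point of $s^m$ lies in another cell. Over the shift this has
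probability at most $C(\eta_m+\eta_m')\tau^{-7}$.
\item $\|\omega_m-\rho_m(s^m)\|_X>\tau^7$.
\item An endpoint lies in $\tilde A\setminus A$. By the definition of $A$,
these moves have total weight at most $C\tau^7pJ$.
\end{itemize}
By~(\ref{small}) and Markov's inequality, some shift gives
$\sum_Qn_Q^-=\tO(pJ\tau^7)$. Moreover
$|F_m-F_{m-1}|\le(F_{m-1}+F_m)\eta_m$, and a good move has
$\|\phi_m-\rho_m(s^m)\|_X\le C\tau^7$. So~(\ref{large}) gives
$\sum_Qn_Q^+\ge c_1pJ/2$. Hence some cell satisfies
$$
n_Q^+\ge c\,\bigl(n_Q+\tau^{-6}n_Q^-+pJ/n_0\bigr).
$$

On this cell all values of $F$ are within a factor $2$ of one number $f$.
Restrict $\mu$ to the inner nodes and let $|\mu|_1$ be its mass. The last
inequality shows that $\mu\cdot a\ge c|\mu|_1$ and $f|\mu|_1\ge cpJ/n_0$. It
also shows that the expected number of moves from inner nodes that are not good
is at most $C\tau^6|\mu|_1$.

The vector $\iota=\mu-(1-\tau^6)\mu G$ is therefore nonnegative with mass at
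most $C\tau^6|\mu|_1$, and $\iota\cdot U=\mu\cdot a$. Some $x^*$ has
$\iota(x^*)U(x^*)\ge c|\mu|_1$, and so $U(x^*)\ge c\tau^{-6}$. Since
$U\le\tau^{-6}$, also $\mu(x^*)\ge\iota(x^*)\ge c\tau^6|\mu|_1$.

After a visit to $x^*$, the current window condemns the path with probability
at least $f/2$. At most one of our windows condemns a given living path, and it
has at most $J$ marks. Thus $x^*$ is visited with probability at least
$f\mu(x^*)/(2J)\ge c\tau^6p/n_0$. Apply Lemma~\ref{flow}. \qed
\end{proof}

\paragraph{Replay}
An agent can {\em replay} a move or a continuation from a label, as follows. It
draws a history $h$ carrying that label, with weight equal to the probability,
under $\theta$ and $\pi$, that $h$ occurs with the path alive. If the label is
a nonempty set $A$, it uses instead the probability that in addition the state
is $\min A$. The agent then acts as $\pi$ would after $h$, appending its real
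actions and observations to $h$, until the move or continuation ends. It
remembers only the new label. It halts if the simulated episode is over or the
procedure is undefined. In the analysis, the real hidden path is killed by the
clock and by the matrices $D_t$ of the simulated history.

\begin{lemma}\label{replay}
Replay a move in an environment $\theta'\in X$, or a continuation in an
environment $\theta'\in X_L$, starting from a node $x$. The transition
probabilities to the next node, including the sink, are $2K^2$-comparable to
those of the flow chain. If $x$ is inner, the replay's values of $G(x,y)$, of
$a(x)$ and of the probability that the move is not good are
$2\lambda$-comparable to the original ones. The additive errors are negligible.
\end{lemma}
\begin{proof}
Fix the drawn history $h$, of length $u$, and the non-light start state $s$.
Each probability in question is a sum of entries
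$\bar M^{\theta'}_{u,t}(s,s')$ over times, appended histories and states. The
coefficients are nonnegative and do not depend on $\theta'$. This includes
killing, which is summed over the time and state at which it occurs.

By Lemma~\ref{window}, a move is tame on $X$, and a continuation lies in an
interval that is tame on $X_L$. By Lemma~\ref{tame} and~(\ref{W}), each entry is
within a factor $2$ of its value under $\theta$, up to a negligible multiple of
$b_t(s')/b_u(s)$. With their coefficients these ratios sum to $O(T^3)$, since
$s$ is not light. So the total additive error is negligible.

The flow chain averages over $h$ with weight equal to the probability of $h$
and a living path in state $s$. The ratio of this weight to the replay's weight
varies by a factor at most $K^2$, because the histories have the same type. If
$s\in A$, the ratio is $b_u(s)/b_u(\min A)\in(\tau^7,\tau^{-7})$, which varies
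by a factor at most $\lambda$. \qed
\end{proof}

\paragraph{Splicing}
Carry out the construction for every leaf. The {\em signature} of a leaf
consists of $\ell$, $q$, $x^*$ and the transition probabilities out of the mark
nodes of its flow chain. These probabilities are rounded down to powers of $K$,
or to zero if below $T^{-20}$. The number of signatures is bounded by a
constant $n_{sig}$ that depends only on $S$ and $\kappa$. Set
$$
\beta_0=2^{-L}/n_{sig},\qquad\beta=\beta_0/(4n_S).
$$
The leaves cover a fraction at least $2^{-L}$ of the root. Hence there are a
signature, with some level $\ell$, and a node $X$ at depth $\ell-1$ such that
leaves with this signature cover a fraction at least $\beta_0$ of $X$. Call
these leaves {\em hosts}, and fix one of them as the {\em donor}.

The policy of a host starts with the host's initial continuation. From the
label of a mark it replays a move of the {\em donor}. From the label of an exit
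it replays a continuation of the {\em host}. It stops after at most $T\log^2T$
steps. Because of the clock, this truncation affects a living path with
negligible probability. The sampling policy for case (ii) chooses a host
uniformly at random and runs its policy.

Let $\theta'$ belong to a host, and run that host's policy in $\theta'$. The
successive mark nodes form a Markov chain on at most $n_S$ nodes. By
Lemma~\ref{replay} and equality of signatures, this chain is $4K^5$-comparable
to the host's flow chain observed at mark nodes. Each move takes at least one
step, so the clock supplies the absorption needed in Lemma~\ref{tree}. That
lemma and Lemma~\ref{node} show that $x^*$ is reached with probability at least
$T^{-C_0\kappa}$.

Now follow the run of good donor moves from the first visit to $x^*$, cutting
it with probability $\tau^6$ after each move. Let $Y$ be its number of active
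moves. Lemmas~\ref{tree} and~\ref{replay}, applied on the inner nodes, give
$$
\E Y\ge c\lambda^{-2n_S-2}\tau^{-6}-o(1)\ge\tau^{-5}.
$$
The length of the run is dominated by a geometric variable with mean
$\tau^{-6}$, so $\E Y^2\le2\tau^{-12}$. The Paley--Zygmund inequality gives
$\Pr(Y\ge\tau^{-5}/2)\ge\tau^2/8$. We have proved:
\begin{equation}\label{run}
\parbox{0.85\textwidth}{With probability at least $T^{-C_0\kappa}$ there is a
run of at most $\tau^{-7}$ consecutive good donor moves, of which at least
$\tau^{-5}/2$ are active.}
\end{equation}

\paragraph{Testing}
Starting at a mark, a {\em block} consists of consecutive donor moves up to and
including the $\tau^{-4}$-th active one. It is abandoned if a move has no
prediction or if it needs more than $\tau^{-7}$ moves. In particular, a block
contains no continuation and does not depend on the host. Let $\Phi$ be the sum
of $\log\phi$ over its moves. If the block is not abandoned and
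$\osc_X\Phi\ge\tau^{-3/2}$, it {\em lists} the models
$$
\{z\in X:\ \Phi(z)\ge\max\nolimits_X\Phi-\log^2T\}.
$$
Otherwise it lists nothing. The agent can compute the list. By
Lemma~\ref{tame}, $\Phi$ is within $o(1)$ of a polynomial on $X$. Since $X$ is
regular and $\tau\cdot\tau^{-3/2}$ is much larger than $\log^2T$, every list
has fewer than $\beta|X|$ members.

\begin{lemma}\label{list}
In an environment $\theta'\in X$, from any inner node, the probability is
negligible that a block is completed with good moves only and does not list
$\theta'$.
\end{lemma}
\begin{proof}
Fix $z\in X$. For a move put $y=\log\phi(z)-\log\phi(\theta')$, so $|y|\le1$.
On a good move, $e^y\le(1+C\tau^7)\,\omega(z)/\omega(\theta')$. The last ratio
changes the law of the move from $\theta'$ to $z$. Hence, given the past,
$\E[e^y\one\{\mbox{good}\}]\le1+C\tau^7$.

Now use $e^{y/2+y^2/16}\le(1+e^y)/2$ and multiply over at most $\tau^{-7}$
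moves. On the event that all moves are good, $\exp\sum(y/2+y^2/16)$ has integral
at most $C$. By Markov's inequality and $|X|\le T^C$, except with negligible
probability such a block satisfies
$$
\Phi(z)-\Phi(\theta')\le\log^2T-\tfrac18\sum y^2\qquad\mbox{for all }z\in X.
$$
In particular $\Phi(\theta')\ge\max_X\Phi-\log^2T$.

An active move has $\osc_X\log\phi\ge c\tau$, because $\phi=1$ at the donor's
center. By Lemma~\ref{tame} and~(\ref{basis}), it has $|y|\ge c\tau$ at some
basis point $z$ of $X$. One basis point serves for a constant fraction of the
active moves, and there $\sum y^2\ge c\tau^{-2}$. Therefore
$\osc_X\Phi\ge\tau^{-3/2}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{dichotomy}]
Case (i) was obtained at the end of Section~\ref{ratio}, so it remains to check
that the sampling policy satisfies (ii). Let ${\cal E}(\theta')$ be the event
that, starting at some mark, $\lceil\log^2T\rceil$ consecutive blocks all list
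$\theta'$. If $\theta'$ belongs to a host and that host's policy is run in
$\theta'$, then~(\ref{run}) and Lemma~\ref{list} give
$\Pr({\cal E}(\theta'))\ge T^{-C_0\kappa}$.

Let $\theta_0$ be any model. In $\theta_0$, the law of a block given the past
depends only on the current label $A$ and the current hidden state. There are
at most $n_S$ such pairs. Say that $\theta_0$ {\em imitates} $\theta'$ if, from
one of these pairs, a block lists $\theta'$ with probability more than $1/2$.
Lists have fewer than $\beta|X|$ members, so at most
$2n_S\beta|X|=\beta_0|X|/2$ models are imitated.

At least $\beta_0|X|/2$ members $\theta'$ of hosts are therefore not imitated.
For each of them, ${\cal E}(\theta')$ has probability at most
$T\log^2T\cdot2^{-\log^2T}$ in $\theta_0$, which is negligible. By
Lemma~\ref{clusters}(c), there are at most $T^{60d\kappa}$ hosts and
$|X|\ge T^{-60d\kappa}|\Theta|$. Thus the sampling policy separates a fraction
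$T^{-C_0\kappa}$ of $\Theta$ from $\theta_0$ by at least $T^{-C_0\kappa}$. \qed
\end{proof}

\begin{remark}
The constants $w$, $L$, $g$ and $\beta$ depend on $\kappa$, but they do not
affect $C_0$. The losses by powers of $T$ are $\tau^{-44d}$ at each of $L$
levels, where $\tau^{-L}\le CT^\kappa$, and powers of $K$ and $1/\tau$ whose
exponents depend only on $S$ and $d$. This is why Lemma~\ref{tree} is applied
only to the mark nodes, which all have a single type.
\end{remark}

\section{Discussion and Future Work}

For a finite environment with time-independent dynamics, hiding the state does
not force the number of episodes to grow as any power of the horizon. The bound
holds for the class of all policies, so it needs no metric entropy term and no
lower bound on action probabilities. It applies to discounted returns by
truncating at the effective horizon.

The price is dependence on the size of the environment. A combination lock
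shows that the constant must be at least exponential in $S$, and ours is far
larger. We have not optimized the power of $1/\epsilon$, which depends on
$\alpha$, and we make no claim about running time.

We leave two questions open. The first is whether $T^{o(1)}$ can be improved to
a power of $\log T$. Our proof needs polynomials of bounded degree and a bounded
number of types, and each requirement costs a small power of $T$. The second is
whether a single sampling policy, fixed before any data are seen as
in~\cite{PM}, can achieve a subpolynomial bound.

\end{document}
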